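# Sorting, mutual influence and the marriage market

Claude

*Autonomous unpublished manuscript*

**Abstract.** Do spouses resemble each other because they chose each other, or because they have lived together? This paper gives conditions under which one cross-section of couples isolates the choice. Couples form as in the bilinear logit model of Dupuy and Galichon (2014). Their attributes are observed only after unknown linear mutual influence and Gaussian shocks of unknown covariance, independent of the attributes. We construct a matrix whose rank is twice the number of sorting dimensions, and prove that it is locally identified if and only if the attributes have no Gaussian component. If the parameters obey an explicit bound, it is globally identified and estimable at rate $n^{1/2}$ for an open and dense set of markets. This set includes every market whose premarital attributes are bounded below and not collinear. No instrument, panel or parametric attribute distribution is used.

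## 1. Introduction

Husbands and wives resemble each other in education, health, body mass and personality. Since Becker (1973), economists have read this resemblance as evidence on who wants to marry whom. Choo and Siow (2006) made that reading operational, and Dupuy and Galichon (2014) carried it over to many continuous attributes. In their model the joint utility of a couple is $x'Ay$, and the rank of the *affinity matrix* $A$ is the number of dimensions on which the market sorts. On Dutch data they reject every rank from one to nine, out of ten.

Couples, however, are surveyed after they have formed. By then the spouses have influenced each other and shared a home, and their traits are recorded with error. Dupuy and Galichon restrict their sample to young couples, and they report correlations of only 0.42 to 0.76 between two versions of their personality scores. Their estimator matches cross-covariances, so a common shock is enough to make it report sorting where there is none.

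This is an instance of a well-known obstacle: selection, influence and correlated shocks are in general confounded (Manski, 1993; Shalizi and Thomas, 2011). The usual remedies need more data. One can follow couples over time (Caspi, Herbener and Ozer, 1992), measure attributes before marriage (Inoue, Ishihata and Otani, 2026), or find variables that affect only group formation (Sheng and Sun, 2023). Recent work on the robustness of matching estimators concerns omitted attributes and nonseparable tastes (Chiappori, Nguyen and Salanié, 2026).

This paper shows that the matching equilibrium itself carries the missing information. Throughout, sorting is bilinear and logit, influence is linear, and shocks are Gaussian and independent of premarital attributes. There are three contributions.

First, we derive a restriction on the data from which the unknown attribute distributions have disappeared. It is obtained by *adding* Gaussian noise with a suitable covariance. It involves the parameters only through one matrix, which we call the *signature*. One block of the signature has rank exactly twice that of $A$, whatever the influence and the shocks.

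Second, we determine what a cross-section identifies. The signature is locally identified if and only if the attributes have no Gaussian component. Under a condition on lower tails and an irreducibility condition, the number of sorting dimensions is globally identified, with no bound on sorting, influence or shocks. Under the tail condition and an explicit parameter bound, we obtain the exact identified set. If in addition the shocks consist of a common shift of both spouses and errors of known covariance, then sorting, influence in each direction and the covariance of the common shift are all point identified.

Third, we provide inference. Under the same parameter bound, and on an open and dense set of markets, the signature has an $n^{1/2}$-consistent, asymptotically normal estimator. When the observations have a density, this yields a $\chi^2$ test for the number of sorting dimensions.

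Identification through non-Gaussianity goes back to Reiersøl (1950) and to the Darmois–Skitovich theorem, on which independent component analysis rests (Comon, 1994; Bonhomme and Robin, 2009). Here the latent components are dependent, and their dependence is the object of interest. Mesters and Zwiernik (2024) replace independence by zero restrictions on moments or cumulants, which a sorted population need not satisfy. Gassiat, Le Corff and Lehéricy (2022) allow errors of unknown distribution, but require them to be independent across blocks, which excludes a shared environment. The closest mathematical relative of our results is the quantum Darmois–Skitovich theorem (Cuesta, 2020). It concerns unitary Gaussian operations, whereas sorting and noise are not unitary. Other borrowed tools are credited where they are used.

Section 2 presents the model and the basic restriction. Section 3 treats identification, Section 4 estimation, and Section 5 the rank test. Section 6 concludes. Proofs are in the appendices.

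## 2. The logit model with postmarital changes

### 2.1. The marriage market

Men and women enter the market with attributes $X^*\in\mathbb R^{d_x}$ and $Y^*\in\mathbb R^{d_y}$. Write $Z^*=(X^*,Y^*)$ for a couple, and let $m=d_x+d_y$. With joint utility $x'Ay$ and logit heterogeneity of unit scale, the equilibrium density of couples is $\exp(x'Ay-a(x)-b(y))$, where $a$ and $b$ adjust to the marginals (Dupuy and Galichon, 2014, Theorem 1).

Accordingly, an *equilibrium with affinity $A$* is any probability measure

$$\pi(dx,dy)=e^{x'Ay}\,\alpha(dx)\,\beta(dy),\tag{2.1}$$

with $\alpha$ and $\beta$ σ-finite. We use nothing else about the market. Attributes may be discrete or continuous, and need not have moments.

### 2.2. Adding influence and shocks

After marriage, attributes adjust to $X^\circ=X^*+\Gamma_xY^\circ$ and $Y^\circ=Y^*+\Gamma_yX^\circ$. The analyst observes

$$Z=MZ^*+\varepsilon,\qquad M=(I-\Gamma)^{-1},\qquad \Gamma=\begin{pmatrix}0&\Gamma_x\\ \Gamma_y&0\end{pmatrix},\tag{2.2}$$

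where $\varepsilon\sim\mathcal N(0,\Omega)$ is independent of $Z^*$. This term collects shared environment, individual shocks and measurement error. The matrix $\Omega\succeq0$ is unrestricted, and intercepts are absorbed in $Z^*$.

Unless stated otherwise, we allow $M$ to be *any* invertible matrix. A parameter is $\theta=(A,M,\Omega)$, and a *structure* is a pair $(\theta,\pi)$ satisfying (2.1). We denote the law of $MZ^*$ by $\mu$ and that of $Z$ by $\psi$. A parameter is *compatible* with $\psi$ if it belongs to some structure that generates $\psi$.

Some results use a bounded parameter set. Let $\Theta$ consist of the parameters with $M$ as in (2.2) and with operator norms $\|A\|\le a$, $\|\Gamma\|\le\gamma$ and $\|\Omega\|\le\omega$, where the constants satisfy

$$\gamma<1,\qquad a\omega(1+\gamma)^2<\min\Big\{\frac12,\ \frac{1-\gamma}{1+\gamma}\Big\}.\tag{2.3}$$

For instance, $a=0.6$, $\omega=0.5$ and $\gamma=0.25$ are allowed. For comparison, the largest standardized affinity reported by Dupuy and Galichon is 0.56.

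### 2.3. The signature

Define

$$J=\begin{pmatrix}I_{d_x}&0\\0&-I_{d_y}\end{pmatrix},\quad \bar A=\begin{pmatrix}0&A\\A'&0\end{pmatrix},\quad H=MJM^{-1},\quad K=M'^{-1}(\bar AJ-J\bar A)M^{-1}.$$

We call $K$ the *sorting matrix*. It is antisymmetric, and

$$\operatorname{rank}K=2\operatorname{rank}A.\tag{2.4}$$

Up to a constant, it is the two-form $\sum A_{ij}\,dx_i\wedge dy_j$ of Kim and McCann (2010), written in the observed coordinates.

For a block matrix with antisymmetric off-diagonal blocks and a symmetric matrix $R$, set

$$S=\begin{pmatrix}D&C\\K&D'\end{pmatrix},\qquad S[R]=\begin{pmatrix}D-RK&\ C+DR-RD'-RKR\\K&D'+KR\end{pmatrix}.$$

One has $S[R_1][R_2]=S[R_1+R_2]$. We refer to the upper right block as the *corner*. The *signature* of $\theta$ is

$$S(\theta)=\begin{pmatrix}H&0\\K&H'\end{pmatrix}[\Omega].$$

Signatures lie in a manifold $\mathcal S$ of dimension $4d_xd_y$ (Appendix A). This amounts to one $d_x\times d_y$ matrix for sorting, two for influence and one for shared shocks.

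If $R+\Omega\succ0$, let $p_R$ be the density of $\mu*\mathcal N(0,R+\Omega)$, and put $V_R=\nabla^2\log p_R$. The characteristic function of $p_R$ is that of $\psi$ multiplied by $e^{-\xi'R\xi/2}$. Hence $V_R$ depends on the structure only through $\psi$.

Call $R$ *separating* for $\theta$ if $R+\Omega\succ0$ and the corner of $S(\theta)[R]$ is zero.

**Theorem 1.** *Let $Z=MZ^*+\varepsilon$ as above, where the law of $Z^*$ is arbitrary, and let $\theta=(A,M,\Omega)$.*

*(i) For every $\kappa>\|A\|$, the matrix $R=M(\bar A+\kappa I)^{-1}M'-\Omega$ is separating. It can be chosen positive definite if $2\|A\|\,\|M^{-1}\Omega M'^{-1}\|<1$, and in particular if $\theta\in\Theta$.*

*(ii) Let $R$ be any separating matrix, and let $T$ be the upper left block of $S(\theta)[R]$. The law of $Z^*$ is an equilibrium with affinity $A$ if and only if*

$$V_R(z)\,T-T'\,V_R(z)=K\qquad\text{for all }z\in\mathbb R^m.\tag{2.5}$$

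Part (ii) replaces the formula $A=\partial^2\log\pi/\partial x\partial y$ of the original model. A separating covariance cancels the interaction between the spouses: given the smoothed observation, $X^*$ and $Y^*$ are independent. This is the Hubbard–Stratonovich device of statistical mechanics (see, e.g., Bauerschmidt and Bodineau, 2019).

Part (i) matters for estimation. When $R\succ0$, one has $p_R(z)=\mathbb E\,\phi_R(z-Z)$, where $\phi_R$ is the $\mathcal N(0,R)$ density. Equation (2.5) then involves only expectations of bounded functions of the data.

**Example 1.** Let $d_x=d_y=1$. Without influence, $K_{12}=-2A$ whatever $\Omega$. Influence and shocks without sorting give $K=0$. Some mechanisms do remain confounded. An error of variance $\omega_1$ in the husband's attribute has the same signature as an influence $\Gamma_x=-\omega_1A$. Measurement error thus looks like negative influence when sorting is positive, but it leaves the sorting matrix unchanged.

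## 3. Identification

### 3.1. Local identification

A random vector has a *Gaussian component* if, after some invertible linear change of coordinates, its first coordinate is normal (possibly constant) and independent of the others. This is a property of the observed distribution: by Lemma 1, $Z^*$ has such a component if and only if $Z$ does.

**Theorem 2.** *Let $(\theta,\pi)$ be any structure, generating $\psi$.*

*(i) If $\pi$ has no Gaussian component, then all compatible parameters in some neighborhood of $\theta$ have signature $S(\theta)$. Moreover, the compatible parameters in any compact set have finitely many signatures.*

*(ii) If $\pi$ has a Gaussian component, then every neighborhood of $\theta$ contains a compatible parameter with a different sorting matrix.*

The competing attribute distributions are unrestricted. The reason for part (i) is as follows. In suitable coordinates, $V_R$ has diagonal blocks $V_1(x)$ and $V_2(y)$. The four components of the signature perturb (2.5) by four kinds of terms: constant, linear in $V_1$, linear in $V_2$, and bilinear in both. These can be told apart exactly when neither Hessian is constant in any direction.

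Non-Gaussianity alone does not give global identification.

**Example 2.** Let $\pi$ put mass proportional to $e^{-(x^2+y^2)/2}$ on the lattice $\delta\mathbb Z\times\mathbb Z$. It has no sorting and no Gaussian component. The pair $(X^*-\delta Y^*,Y^*)$ lives on the same lattice, and its law is an equilibrium with affinity $-\delta$. So sorting $-\delta$ followed by influence $\Gamma_x=\delta$ produces the same data as no sorting and no influence.

### 3.2. Global identification

Call $\pi$ *confined* if it is not supported by a hyperplane and satisfies one of the following:

- (a) every attribute is bounded below;
- (b) $\pi$ has a positive continuous density, and $\mathbb E\,e^{c|Z^*_-|^2}<\infty$ for all $c$, where $Z^*_-$ is the vector of negative parts.

Condition (a) covers schooling, height, income and test scores. Neither condition restricts upper tails.

Call $\pi$ *irreducible* if neither $\alpha$ nor $\beta$ equals $e^q$ times a product measure on two nonzero complementary subspaces, with $q$ a polynomial of degree at most two. This is automatic when $d_x=d_y=1$. It prevents an unrestricted $M$ from reassigning a group of the husband's attributes to the wife.

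**Theorem 3.** *Let $(\theta,\pi)$ generate $\psi$, with $\pi$ confined, and let $\tilde\theta=(\tilde A,\tilde M,\tilde\Omega)$.*

*(i) If $\pi$ is irreducible and $\tilde\theta$ is compatible with $\psi$, then $S(\tilde\theta)=\pm S(\theta)$. In particular,*

$$\operatorname{rank}\tilde A=\operatorname{rank}A.$$

*(ii) If $\theta,\tilde\theta\in\Theta$, then $\tilde\theta$ is compatible with $\psi$ if and only if $S(\tilde\theta)=S(\theta)$ and $\tilde\Omega\preceq\Omega$. Irreducibility is not needed.*

In both parts, only the true equilibrium has to be confined. Part (i) places no bound on the parameters, and its sign ambiguity corresponds to exchanging the labels of the spouses. Part (ii) gives the exact identified set, whose content is as follows.

**Corollary 1.** *Let $\theta,\tilde\theta\in\Theta$ have the same signature.*

*(i) They have the same values of $\operatorname{rank}A$ and of $A-\Gamma_y'A'\Gamma_x$.*

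*(ii) They are equal if the diagonal blocks of $\Omega-\tilde\Omega$ vanish. They are also equal if $d_x=d_y$ and the four blocks of $\Omega-\tilde\Omega$ coincide.*

Thus, when the signature is identified, so is $A$ if influence is known to be absent or to run in one direction, whatever $\Omega$. With influence in both directions, $A$ is identified up to an error of at most $\gamma^2\|A\|$. The last case of part (ii) covers a shock of unknown covariance that moves both spouses equally, together with measurement errors of known covariance.

Personality traits are usually measured through many questionnaire items with unknown loadings. This case is also covered.

**Corollary 2.** *In Theorem 3(i), the equality of ranks still holds if $Z$ has more than $m$ coordinates and $M$, $\tilde M$ have full column rank $m$.*

## 4. Estimation

From now on $\theta\in\Theta$, and $Z_1,\dots,Z_n$ are independent draws from $\psi$, with empirical distribution $\psi_n$.

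By Appendix A, the compact set $S(\Theta)$ is covered by finitely many open subsets of $\mathcal S$ with the following property. On the $l$-th subset there is a smooth map $R_l(S)\succ0$ such that $S[R_l(S)]$ has zero corner. Let $T_l$ be the upper left block of that matrix. Fix smooth weights $\chi_l$, compactly supported in these subsets and not all zero at any point of $S(\Theta)$. These choices do not depend on the data.

For any probability measure $\psi$, define

$$g(S,\psi)=\Big(\chi_l(S)\,\big\{V_{R_l(S)}T_l-T_l'V_{R_l(S)}-K\big\}\Big)_l,$$

viewed as an element of $L^2$ of the unit ball of $\mathbb R^m$. By Theorem 1, $g(S(\tilde\theta),\psi)=0$ for every compatible $\tilde\theta$. Call a structure *regular* if $\pi$ has no Gaussian component and $S(\theta)$ is the only zero of $g(\cdot,\psi)$ in $S(\Theta)$.

Let $\bar S$ minimize $\|g(S,\psi_n)\|$ over $S(\Theta)$. Our estimator $\hat S$ minimizes the same criterion over the points of $\mathcal S$ within $n^{-1/4}$ of $\bar S$. The second step only removes boundary effects.

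**Theorem 4.** *(i) Among structures with $\theta\in\Theta$, the regular ones form an open and dense set, for convergence of $\theta$ and weak convergence of $\pi$. They include all structures with $\pi$ confined. At a regular structure, the signature is identified within $\Theta$.*

*(ii) At a regular structure,*

$$n^{1/2}\big(\hat S-S(\theta)\big)\Longrightarrow\mathcal N(0,\mathbb V),$$

*where $\mathbb V$ is the covariance of the influence function (B.7). The limit lies in the tangent space of $\mathcal S$ at $S(\theta)$. If $\psi$ has a density, $\mathbb V$ is nonsingular on that space.*

The criterion uses a kernel estimator of a log-density Hessian. Dupuy and Galichon set such estimators aside because of the curse of dimensionality. Here the bandwidth $R$ does not shrink, since (2.5) holds exactly for the smoothed density. This is why the rate is parametric although $\alpha$, $\beta$ and $\Omega$ are unknown.

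## 5. Testing the number of sorting dimensions

Let $\hat{\mathbb V}$ be the sample covariance of (B.7), evaluated at $(\hat S,\psi_n)$. Let $\hat\Pi$ be the orthogonal projector on the normal space of $\mathcal S$ at $\hat S$. For $0\le p<\min(d_x,d_y)$, define a minimum distance statistic in the manner of Cragg and Donald (1997):

$$\mathcal W_p=n\min_{S\in\mathcal S:\ \operatorname{rank}K\le2p}\big\langle\hat S-S,\ (\hat{\mathbb V}+\hat\Pi)^{-1}(\hat S-S)\big\rangle .$$

**Theorem 5.** *Let the structure be regular, with $\theta\in\Theta$, and let $\psi$ have a density. If $\operatorname{rank}A=p$, then*

$$\mathcal W_p\Longrightarrow\chi^2\big((d_x-p)(d_y-p)\big).$$

*If $\operatorname{rank}A>p$, then $\mathcal W_p\to\infty$ in probability.*

The degrees of freedom are those of the original test. The case $p=1$ tests for sorting on a single linear index. The case $p=0$ tests whether all resemblance between spouses arose after they met.

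## 6. Summary and discussion

In the bilinear logit model, linear influence and Gaussian shocks leave the rank of the sorting matrix unchanged. Under the conditions above, that rank can be recovered from a single survey of existing couples.

The results have limits. They rest on the linearity of influence and the normality of shocks, and a non-normal common shock may be mistaken for sorting. Theorem 2(ii) suggests that estimates will be imprecise when attributes are nearly Gaussian. The condition for local identification is necessary and sufficient, but those for global identification are only sufficient, and we have not classified all exceptions of the kind in Example 2. Estimation is established only under (2.3). Finally, no data are analyzed here. How many of the ten Dutch dimensions survive the test of Section 5 is an open empirical question.

## Appendix A. Symplectic formalism

Linear maps, Gaussian reweighting and Gaussian convolution are classically represented by symplectic matrices (Folland, 1989). We need only the linear algebra.

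Equip $\mathbb R^{2m}$ with the form $((z,\zeta),(\tilde z,\tilde\zeta))\mapsto z'\tilde\zeta-\tilde z'\zeta$. Let $\mathcal S$ be the set of symplectic matrices with $S^2=I$ and trace $2(d_x-d_y)$. The formula for the inverse of a symplectic matrix shows that they have the block form of Section 2.3.

Such a matrix is determined by its $+1$ eigenspace, since the $-1$ eigenspace is the symplectic complement. The $+1$ eigenspace can be any $2d_x$-dimensional subspace on which the form is nondegenerate. So $\mathcal S$ is a closed submanifold of the matrices, of dimension $4d_xd_y$.

With $U_R=\begin{pmatrix}I&R\\0&I\end{pmatrix}$, multiplication gives $S[R]=U_R^{-1}SU_R$ and

$$S(\theta)=L^{-1}\begin{pmatrix}J&0\\0&J\end{pmatrix}L,\qquad L=\begin{pmatrix}I&0\\-\bar A&I\end{pmatrix}\begin{pmatrix}M^{-1}&0\\0&M'\end{pmatrix}U_\Omega .$$

All these factors are symplectic, so $S(\theta)\in\mathcal S$ for every symmetric $\Omega$.

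**Changes of coordinates.** Replacing $Z$ by $NZ$, with $N$ invertible, sends $M$ to $NM$. It transforms $\Omega,R$ by $N(\cdot)N'$, transforms $H,T$ by $N(\cdot)N^{-1}$, and transforms $K,V_R$ by $N'^{-1}(\cdot)N^{-1}$. Zero corners and (2.5) are preserved.

**Charts.** Fix $\theta_0$. Let $\eta=(A,B,\Xi)$, where $B$ and $\Xi$ are $m\times m$ with zero diagonal blocks and $\Xi$ is symmetric. Put

$$\theta(\eta)=\big(A,\ M_0(I+B),\ \Omega_0+M_0\Xi M_0'\big).\tag{A.1}$$

Then $\eta\mapsto S(\theta(\eta))$ is a chart of $\mathcal S$ near $\eta_0=(A_0,0,0)$. Indeed, a fixed conjugation reduces to $M_0=I$ and $\Omega_0=0$, where the differential is

$$\dot C=2J\dot\Xi,\qquad \dot D=2\dot BJ-\dot\Xi K,\qquad \dot K=2\dot{\bar A}J-\dot B'K-K\dot B.$$

This system is triangular, hence injective, and the dimensions agree.

In this chart, the formula of Theorem 1(i) gives a smooth $R(\eta)$ such that $S(\theta(\eta))[R(\eta)]$ has zero corner. If $\theta_0\in\Theta$, it can be taken positive definite near $\eta_0$. This provides the maps $R_l$ of Section 4.

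## Appendix B. Proofs

### B.1. Proof of Theorem 1

For $\Sigma=R+\Omega\succ0$, define

$$\nu(dw)=e^{-w'\Sigma^{-1}w/2}\mu(dw),\qquad\Lambda(s)=\log\int e^{s'w}\nu(dw),\qquad W=\nabla^2\Lambda .$$

The function $\Lambda$ is finite and real-analytic on $\mathbb R^m$. The matrix $W(s)\succeq0$ is the covariance of the probability measure proportional to $e^{s'w}\nu$. Since $p_R(z)\propto\exp\{-z'\Sigma^{-1}z/2+\Lambda(\Sigma^{-1}z)\}$, we have the standard formula

$$V_R(z)=-\Sigma^{-1}+\Sigma^{-1}W(\Sigma^{-1}z)\Sigma^{-1}.\tag{B.1}$$

Let $E$ be an involution. Then $W(s)E'=EW(s)$ for all $s$ if and only if $\nu$ is a product measure along the two eigenspaces of $E$. Indeed, in coordinates adapted to $E$, both statements say that $\Lambda$ is additively separable. Criteria of this type are used in source separation by Yeredor (2000) and Theis (2004).

Change coordinates so that $M=I$, and put $G=\Sigma^{-1}-\bar A$. The corner of $S(\theta)[R]$ is

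$$J\Sigma-\Sigma J-\Sigma K\Sigma=\Sigma(GJ-JG)\Sigma .$$

So $R$ is separating if and only if $G$ is block diagonal. Taking $G=\kappa I$ gives the first claim of (i). The second follows from $(\bar A+\kappa I)^{-1}\succeq(\|A\|+\kappa)^{-1}I$, with $\kappa$ close to $\|A\|$. On $\Theta$, use $\|M^{-1}\|\le1+\gamma$ and (2.3).

For separating $R$, we have $K=\Sigma^{-1}J-J\Sigma^{-1}$ and $T=J-\Sigma K=\Sigma J\Sigma^{-1}$. By (B.1),

$$V_RT-T'V_R-K=\Sigma^{-1}(WJ-JW)\Sigma^{-1}.$$

Thus (2.5) holds if and only if $\nu$ is a product in $(x,y)$. Since $\nu=e^{-x'Ay-w'Gw/2}\mu$ with $G$ block diagonal, this is equivalent to (2.1). ∎

### B.2. Auxiliary lemmas

**Lemma 1.** *The following are equivalent: $Z^*$ has a Gaussian component; $Z$ has one; $V_R(z)u$ is constant in $z$ for some $u\neq0$. Here $R$ is any matrix with $R+\Omega\succ0$.*

*Proof.* A law with characteristic function $\varphi$ has a Gaussian component if and only if there are real $v\ne0$, $b$ and $c$ with

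$$\varphi(\xi+tv)=\varphi(\xi)\exp\big(ict-t\,b'\xi-t^2\,b'v/2\big)\quad\text{for all }\xi,t.\tag{B.2}$$

Necessity is immediate. Conversely, boundedness of $\varphi$ forces $b'v\ge0$. If $b'v>0$, restricting to $\xi\in b^\perp$ gives the required factorization. If $b'v=0$, then $\varphi(tv)=e^{ict}$, so the linear form $v$ is almost surely constant.

Multiplying $\varphi$ by $e^{\mp\xi'\Sigma\xi/2}$ preserves (B.2), with $b$ replaced by $b\pm\Sigma v$. Hence $Z^*$, $Z$ and $p_R$ have a Gaussian component simultaneously.

If $p_R$ has one, then $V_Ru$ is constant for some $u\ne0$. Conversely, if $V_Ru=-b$ is constant, then

$$\log p_R(z+tu)=\log p_R(z)-t(b'z+c)-t^2b'u/2$$

for some $c$. Integrability gives $b'u>0$, and taking $z\in b^\perp$ factorizes $p_R$. ∎

The next lemma is the rank condition behind Theorems 2 and 4.

**Lemma 2.** *Suppose that $\pi$ has no Gaussian component. Let $(S_t,R_t)$ be a smooth curve with $S_t\in\mathcal S$, $S_0=S(\theta)$ and $R_t+\Omega\succ0$, such that*

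$$S_t[R_t]=\begin{pmatrix}T_t&0\\K_t&T_t'\end{pmatrix}.$$

*If the derivative of $V_{R_t}T_t-T_t'V_{R_t}-K_t$ at $t=0$ vanishes on a ball, then $\dot S_0=0$.*

*Proof.* By analyticity the derivative vanishes for all $z$. The matrix $T_0$ is an involution similar to $J$, so we may choose coordinates with $T_0=J$. Then (2.5) says that

$$V=\begin{pmatrix}V_1(x)&F\\F'&V_2(y)\end{pmatrix},\qquad K=2\begin{pmatrix}0&-F\\F'&0\end{pmatrix},$$

with $F$ constant. Differentiating $T_t^2=I$ shows that $\dot T$ has zero diagonal blocks.

Let $\ell=\log p_R$. The heat equation gives $\dot\ell=\frac12\operatorname{tr}(\dot RV)+\frac12\nabla\ell'\dot R\nabla\ell$. Since $\partial_x\partial_y\ell$ is constant, it follows that $\dot V_{xy}=(V\dot RV)_{xy}$. The $xy$ block of the derivative is therefore

$$-2(V\dot RV)_{xy}+V_1\dot T_{xy}-(\dot T_{yx})'V_2-\dot K_{xy}=\begin{pmatrix}V_1(x)&I\end{pmatrix}N\begin{pmatrix}V_2(y)\\I\end{pmatrix},$$

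where

$$N=\begin{pmatrix}-2\dot R_{xy}&\dot T_{xy}-2\dot R_{xx}F\\-(\dot T_{yx})'-2F\dot R_{yy}&-\dot K_{xy}-2F\dot R_{yx}F\end{pmatrix}.$$

As $x$ varies, the rows of $(V_1(x)\ \ I)$ span $\mathbb R^{2d_x}$. Otherwise $V_1(x)u$ would be constant for some $u\ne0$, contrary to Lemma 1. The same holds for $y$, so $N=0$.

Hence $\dot R$ is block diagonal, $\dot T=-\dot RK$ and $\dot K_{xy}=0$. The identity $S_t[R_t]^2=I$ also gives $K_tT_t+T_t'K_t=0$. Differentiating it and using $\dot T=-\dot RK$ yields $\dot KJ+J\dot K=0$. So the diagonal blocks of $\dot K$ vanish too, and $\dot K=0$.

Since $\dot R$ commutes with $J$, the curves $S_t[R_t]$ and $S_0[R_t]$ have the same derivative at $0$. Therefore $\dot S_0=0$. ∎

**Lemma 3.** *If $\pi$ is confined and $\Sigma\succ0$, then $\inf_s\|W(s)\|=0$. The same holds, with $s$ in the open negative orthant, if $\nu$ is replaced by Lebesgue measure on a convex set that has nonempty interior and is bounded below in each coordinate.*

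*Proof.* Take $M=I$, and let $s\in[-3r,-r]^m$ with $r\to\infty$. Restricting the integral to a fixed ball of positive mass gives $\Lambda(s)\ge-O(r)$. If the support is bounded below, then $\Lambda(s)\le O(r)$. In case (b), use $s'w\le c|w_-|^2+9mr^2/(4c)$ with $c$ arbitrarily large. In all cases $\sup|\Lambda|=o(r^2)$ on the cube.

Let $\chi$ be a smooth probability density supported in $(-3,-1)^m$, and put $\chi_r(s)=r^{-m}\chi(s/r)$. Integration by parts gives

$$\int\chi_r\operatorname{tr}W=\int\Lambda\,\operatorname{tr}\nabla^2\chi_r=o(1).$$

Since $W\succeq0$, the claim follows. ∎

In particular, a confined equilibrium has no Gaussian component. If it had one, then by Lemma 1 and (B.1), $W(s)v$ would be constant for some $v\ne0$. The constant would be zero by Lemma 3, and $\pi$ would lie on a hyperplane.

The last lemma is the commutativity of the center of a cubic form (Harrison, 1975).

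**Lemma 4.** *Let $f$ be continuous on a convex open set. Suppose that $\nabla^2f\,P_i-P_i'\,\nabla^2f$ is constant for $i=1,2$, in the sense of distributions. Then $\nabla^2f\,v$ is constant for every $v$ in the range of $P_1P_2-P_2P_1$.*

*Proof.* The third derivative $\tau$ of $f$ is symmetric and satisfies $\tau(P_iu,v,w)=\tau(u,P_iv,w)$. Hence

$$\tau(P_1P_2u,v,w)=\tau(P_2u,P_1v,w)=\tau(u,P_1v,P_2w)=\tau(P_1u,v,P_2w)=\tau(P_2P_1u,v,w).\qquad∎$$

### B.3. Proof of Theorem 2

(i) Use the chart (A.1) at $\theta$ and the associated $R(\eta)$. Let $\rho(\eta)$ be the difference between the two sides of (2.5) for $S(\theta(\eta))$, $R(\eta)$ and the true $\psi$, viewed in $L^2$ of the unit ball. It is smooth near $\eta_0$ and vanishes there. Its differential is injective by Lemma 2, so $\eta_0$ is an isolated zero.

Let $\tilde\theta$ be compatible and close to $\theta$. Then $S(\tilde\theta)=S(\theta(\eta))$ for some $\eta$ close to $\eta_0$, and $R(\eta)+\tilde\Omega\succ0$. Thus $R(\eta)$ is separating for $\tilde\theta$. Theorem 1 gives $\rho(\eta)=0$, so $\eta=\eta_0$.

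Next, the set of compatible parameters is closed. If compatible $\theta_k$ converge to a parameter $\tilde\theta$, Lévy's continuity theorem shows that the corresponding $\mu_k$ converge weakly to some $\tilde\mu$ with $\psi=\tilde\mu*\mathcal N(0,\tilde\Omega)$. Using Theorem 1(i) with a common $\kappa$, equation (2.5) passes to the limit. Theorem 1(ii) then shows that $\tilde\theta$ is compatible.

By Lemma 1, no structure generating $\psi$ has a Gaussian component. So the signature is locally constant on the closed set of compatible parameters, and finiteness follows by compactness.

(ii) Take $M=I$ and $\Sigma^{-1}=\bar A+\kappa I$. Then $\nu=\alpha_\kappa\otimes\beta_\kappa$, where $\alpha_\kappa=e^{-\kappa|x|^2/2}\alpha$ and similarly for $\beta_\kappa$. Let $f$ be the log-Laplace transform of $\alpha_\kappa$. By Lemma 1 and (B.1), exchanging the spouses if necessary, $\nabla^2f\,v$ equals a constant $u$ for some $v\ne0$. Thus

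$$f(s+tv)=f(s)+t(u's+c)+t^2u'v/2 .$$

So translating $\alpha_\kappa$ by $tu$ multiplies it by a constant times $e^{tv'x}$. Equivalently, translating $\alpha$ by $tu$ multiplies it by $k(t)e^{tb'x}$, where $b=v-\kappa u$ and $k(t)>0$.

We have $b\neq0$. Otherwise $u\neq0$, and translation by $tu$ would merely rescale the measure $e^{x'Ay}\alpha(dx)$. This is impossible for a finite nonzero measure, and that measure is finite for $\beta$-almost every $y$.

For $w\in\mathbb R^{d_y}$, apply the translation with $t=w'y$. It shows that $(X^*+uw'Y^*,\,Y^*)$ is distributed as an equilibrium with affinity $\tilde A=A+bw'$. Let $\tilde M$ be the inverse of this shear, and keep $\Omega$. The new structure generates $\psi$, and $\tilde K_{xy}=-2\tilde A\neq K_{xy}$ if $w\ne0$. Now let $w\to0$. ∎

### B.4. Proof of Theorem 3 and of its corollaries

Step 1 compares the two covariance matrices. Step 2 reduces the problem to one without shocks. Steps 3 to 5 show that the two structures divide the attributes between the spouses in the same way. Step 6 proves the converse in (ii). Write $\tilde S=S(\tilde\theta)$ and $\Delta=\Omega-\tilde\Omega$.

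**Step 1.** Let $\tilde\theta$ be compatible. Applying (B.1) to both structures with $R=I$ gives

$$-(\Omega+I)^{-1}+(\Omega+I)^{-1}W(s)(\Omega+I)^{-1}\succeq-(\tilde\Omega+I)^{-1}\quad\text{for all }s.$$

By Lemma 3, $(\Omega+I)^{-1}\preceq(\tilde\Omega+I)^{-1}$, so $\Delta\succeq0$. Choosing $R$ separating for $\tilde\theta$, we obtain

$$\Sigma=R+\Omega\succ0,\qquad\tilde S[R]=\begin{pmatrix}T&0\\\tilde K&T'\end{pmatrix},\qquad V_RT-T'V_R=\tilde K.\tag{B.3}$$

Steps 2 to 5 use compatibility only through (B.3).

**Step 2.** Put $E=\Sigma T'\Sigma^{-1}$, an involution with trace $d_x-d_y$. By (B.1), the last identity in (B.3) reads

$$(W(s)-\Sigma)E'-E(W(s)-\Sigma)=\Sigma\tilde K\Sigma .$$

Letting $W(s)\to0$ by Lemma 3, we get

$$\tilde K=\Sigma^{-1}E-E'\Sigma^{-1},\qquad W(s)E'=EW(s)\ \text{ for all }s.\tag{B.4}$$

So $\nu$ is a product along the eigenspaces of $E$. Substituting (B.4) in $\tilde S[R][-\Sigma]$ gives

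$$\tilde S[-\Omega]=\begin{pmatrix}E&0\\\tilde K&E'\end{pmatrix}.\tag{B.5}$$

Comparing upper left blocks with the definition of $\tilde S$, we also find $E=\tilde H+\Delta\tilde K$.

**Step 3.** We show that $E$ commutes with $H$. Use coordinates in which $M=I$, so that $H=J$.

In case (a), let $\mathcal K$ be the closed convex hull of the support of $\pi$. It has nonempty interior. It is a product set along the eigenspaces of $J$ by (2.1), and along those of $E$ by Step 2. Let $f(s)=\log\int_{\mathcal K}e^{s'w}dw$ on the open negative orthant. Then $\nabla^2f\,J=J\nabla^2f$ and $\nabla^2f\,E'=E\nabla^2f$.

By Lemma 4, $\nabla^2f\,v$ is constant for $v$ in the range of $JE'-E'J$. By Lemma 3 the constant is zero. Since $\nabla^2f\succ0$, we get $v=0$.

In case (b), let $f$ be the log-density of $\pi$. Up to quadratic polynomials, it is additively separable along the eigenspaces of $J$, and also along those of $E$. Suppose that $v\neq0$ lies in the range of $JE-EJ$. By Lemma 4, $t\mapsto f(w+tv)$ is a polynomial of degree at most two, and its coefficient of $t^2$ does not depend on $w$. One of $\pm v$ has a negative coordinate. Hence $\mathbb E\,e^{c|Z^*_-|^2}=\infty$ for large $c$, a contradiction.

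**Step 4.** We show that $E=\pm H$ implies $\tilde S=\pm S(\theta)$, with the same sign. Keep $M=I$. If $E=\pm J$, then $\nu$ is a product in $(x,y)$. By (2.1), the function $\exp\{x'(A-(\Sigma^{-1})_{xy})y\}$ then factorizes $\alpha\otimes\beta$-almost everywhere. So

$$(x_1-x_2)'\big(A-(\Sigma^{-1})_{xy}\big)(y_1-y_2)=0$$

for all $x_1,x_2$ in the support of $\alpha$ and $y_1,y_2$ in the support of $\beta$. Neither support lies in a hyperplane, so $(\Sigma^{-1})_{xy}=A$. Then (B.4) gives $\tilde K=\pm K$, and (B.5) gives the claim.

**Step 5.** Suppose first that $\pi$ is irreducible, still with $M=I$. By Step 3, $E=\operatorname{diag}(E_1,E_2)$. Split $x=(x_+,x_-)$ and $y=(y_+,y_-)$ along the eigenspaces of $E_1$ and $E_2$. Under $\nu$, normalized, $(x_+,y_+)$ is independent of $(x_-,y_-)$. So $x_+$ and $x_-$ are independent given $y$.

The conditional law of $x$ is $e^q\alpha$ with $q$ quadratic. Irreducibility therefore forces $E_1=\pm I$, and likewise $E_2=\pm I$. The trace of $E$ excludes $E=\pm I$, so $E=\pm J$. With Step 4 and (2.4), this proves (i).

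Suppose instead that $\theta,\tilde\theta\in\Theta$, and return to the observed coordinates. Since $J\Gamma J=-\Gamma$, we have $JH=(I+\Gamma)^{-1}(I-\Gamma)$. For $v=(I+\Gamma)u$,

$$v'JHv=|u|^2-|\Gamma u|^2\ge\frac{1-\gamma}{1+\gamma}\,|v|^2.\tag{B.6}$$

The same bound holds for $\tilde H$. Both $\Omega$ and $\tilde\Omega$ lie between $0$ and $\omega I$, so $\|\Delta\tilde K\|\le2a\omega(1+\gamma)^2$. By (2.3), $v'J(H+E)v>0$ for $v\ne0$, and $H+E$ is invertible. Step 3 gives $(H+E)(H-E)=0$. Hence $E=H$ and $\tilde S=S(\theta)$.

**Step 6.** Conversely, let $\tilde S=S(\theta)$ and $\Delta\succeq0$. Put $\tilde\mu=\mu*\mathcal N(0,\Delta)$, so that $\psi=\tilde\mu*\mathcal N(0,\tilde\Omega)$. Any $R$ that is separating for $\tilde\theta$ is separating for $\theta$, so (2.5) holds. Theorem 1(ii), applied to $\tilde\theta$, shows that the image of $\tilde\mu$ under $\tilde M^{-1}$ is an equilibrium with affinity $\tilde A$. ∎

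*Proof of Corollary 1.* Multiplication gives $K_{xy}=-2(A-\Gamma_y'A'\Gamma_x)$. With (2.4), this proves (i).

Equality of signatures gives $\tilde H=H-\Delta K$ and $H\Delta-\Delta H'-\Delta K\Delta=0$. Hence $\tilde H\Delta=\Delta H'$. Put $F=JH$ and $\tilde F=J\tilde H$. Their symmetric parts are positive definite by (B.6).

If $\Delta$ has zero diagonal blocks, then $J\Delta=-\Delta J$, and so $\tilde F\Delta+\Delta JF'J=0$. Multiplying by $\Delta$ and taking traces gives $\Delta=0$.

If the four blocks of $\Delta$ coincide, write $\Delta=\iota\delta\iota'$ with $\iota=(I\ \ I)'$. Multiply $\tilde H\Delta=\Delta F'J$ on the right by $J\iota$. Since $\iota'J\iota=0$, we get $\delta\,\iota'F'\iota=0$, so $\delta=0$.

In both cases $\tilde\Omega=\Omega$ and $\tilde H=H$. Finally, $H$ determines $\Gamma=(I-F)(I+F)^{-1}$, and $K$ then determines $A$. ∎

*Proof of Corollary 2.* Every $v\in\ker\tilde M'$ satisfies (B.2) for the characteristic function of $Z$, and hence for that of $MZ^*$. In the latter identity, comparing $\xi\in\ker M'$ with $\xi=0$ shows that $b$ lies in the range of $M$. So $M'v$ satisfies (B.2) for $Z^*$. As $\pi$ has no Gaussian component, $M'v=0$.

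Thus $M$ and $\tilde M$ have the same range. Multiply $Z$ by a left inverse of $M$ and apply Theorem 3(i). ∎

### B.5. Proof of Theorem 4

We begin with a continuity remark. If $\psi_k\to\psi$ weakly, the corresponding $p_R(z)$ and all their derivatives converge, locally uniformly in $R\succ0$ and $z$. Hence $g(\cdot,\psi_k)\to g(\cdot,\psi)$ in $C^1$ on compact sets.

At a regular structure, the differential $\mathbb G$ of $g(\cdot,\psi)$ at $S_0=S(\theta)$ is injective by Lemma 2. So there are $c>0$ and a neighborhood of $S_0$ on which, for all large $k$,

$$\|g(S_1,\psi_k)-g(S_2,\psi_k)\|\ge c\,\|S_1-S_2\|.\tag{$*$}$$

(i) Identification at a regular structure follows from Theorem 1.

Let $\pi$ be confined. It has no Gaussian component. Any zero of $g(\cdot,\psi)$ in $S(\Theta)$ satisfies (B.3), so it equals $S(\theta)$ by Steps 2 to 5 above. The structure is therefore regular.

Confined structures are dense. Indeed, restrict $\alpha$ and $\beta$ to large boxes, add to each a small multiple of the uniform measure on the unit cube, and normalize.

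For openness, let structures $(\theta_k,\pi_k)$ converge to a regular one. If infinitely many $\pi_k$ had a Gaussian component, the last criterion of Lemma 1 would pass to the limit along a convergent subsequence of unit vectors $u_k$. So they eventually have none. By compactness, the zeros of $g(\cdot,\psi_k)$ in $S(\Theta)$ can accumulate only at $S_0$. By $(*)$, there is eventually only one.

(ii) Almost surely $\psi_n\to\psi$ weakly. So $\bar S$ and $\hat S$ converge to $S_0$, and $(*)$ applies.

The kernel estimator of $p_{R_l(S_0)}$ has mean squared error $O(1/n)$ in every Sobolev norm on the unit ball. Its error is therefore $O_p(n^{-1/2})$ in $C^2$. Expanding the logarithm gives

$$g(S_0,\psi_n)=\frac1n\sum_{i=1}^nh(Z_i)+O_p(1/n),$$

where

$$h(w)=\Big(\chi_l(S_0)\big\{Q_l^wT_l-T_l'Q_l^w\big\}\Big)_l,\qquad Q_l^w(z)=\nabla_z^2\,\frac{\phi_{R_l}(z-w)}{p_{R_l}(z)}.$$

The function $h$ is bounded, and $\mathbb E\,h(Z)=0$.

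By $(*)$ and minimization, $\bar S-S_0=O_p(n^{-1/2})$. With probability tending to one, $S_0$ is then feasible in the second step, so the same bound holds for $\hat S$. Thus $\hat S$ is an interior minimizer with probability tending to one. Its first-order condition gives $n^{1/2}(\hat S-S_0)=n^{-1/2}\sum_i\zeta(Z_i)+o_p(1)$, with

$$\zeta(w)=-(\mathbb G^*\mathbb G)^{-1}\mathbb G^*h(w).\tag{B.7}$$

The central limit theorem gives the stated limit.

It remains to prove nonsingularity. Suppose that $\psi$ has a density and that $\langle u,\zeta(Z)\rangle=0$ almost surely, for a tangent vector $u$. Put $\lambda=\mathbb G(\mathbb G^*\mathbb G)^{-1}u$. The function $w\mapsto\langle\lambda,h(w)\rangle$ is real-analytic and vanishes on a set of positive Lebesgue measure, so it vanishes identically.

Represent any tangent vector $\dot S$ by a line $(A_t,M_t,\Omega_t)$ in the chart (A.1). For $t\ge0$, put

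$$\pi_t=e^{tq}\pi,\qquad q(x,y)=x'\dot Ay-\|\dot A\|(|x|^2+|y|^2)\le0 .$$

Up to normalization, $\pi_t$ is an equilibrium with affinity $A_t$. For small $t$, Theorem 1 applies to $(A_t,M_t,0)$ and $\pi_t$, with separating matrix $R_l(S_t)+\Omega_t$. Differentiating (2.5) at $t=0^+$ gives

$$\mathbb G\dot S=-\mathbb E\Big[q(Z^*)h(Z)+(\dot MZ^*)\cdot\nabla h(Z)+\tfrac12\operatorname{tr}(\dot\Omega\nabla^2)h(Z)\Big].$$

Differentiation under the expectation is justified because, after integrating out $\varepsilon$, each integrand is bounded by a polynomial times a Gaussian in $Z^*$. Pairing with $\lambda$ yields $\langle u,\dot S\rangle=0$ for every tangent vector $\dot S$. Hence $u=0$. ∎

### B.6. Proof of Theorem 5

The influence function is bounded and depends continuously on $(S,\psi)$, uniformly in $w$. So $\hat{\mathbb V}+\hat\Pi$ converges in probability to a positive definite operator that equals $\mathbb V$ on the tangent space.

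Suppose that $\operatorname{rank}A=p$. By (2.4), in the chart (A.1) the constraint is that the affinity coordinate has rank at most $p$. Near the true value, this defines a smooth submanifold of codimension $(d_x-p)(d_y-p)$. Since $S_0$ is feasible, the constrained minimizer is within $O_p(n^{-1/2})$ of $S_0$. The submanifold may therefore be replaced by its tangent space, at a cost of $o_p(1)$ in $\mathcal W_p$.

By Theorem 4, $\mathcal W_p$ converges in law to the squared distance from a standard normal vector to a subspace of that codimension. This is the stated $\chi^2$ law.

If $\operatorname{rank}A>p$, then $S_0$ is at positive distance from the closed constraint set, and $\mathcal W_p\to\infty$ in probability. ∎
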